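# SAME CURVE, LESS TURNOVER: THE MOST STABLE BEST-OF-N SELECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When its budget grows from $N$ to $M$ candidates, best-of-N sometimes trades a correct answer for a wrong one. We ask how much of this corruption is forced by the scaling curve, and how much comes from always returning the running maximum. When score quantiles are known, we give an online selector that has exactly the best-of-N output distribution and mean cost $N$ at every width. It replaces its answer $\theta=(N/M)^{N/(M-N)}$ times as often as the running maximum, which is optimal for all pairs of widths at once. The factor is $1/2$ for a doubling and tends to $1/e$ for adjacent widths. At each budget increase, the selector corrupts no more than the running maximum for any verifier, and at most $\theta$ times as much for any monotone verifier. When the score distribution is unknown, no gain is possible at equal cost, and we determine the optimal replacement probability under every cap on the number of candidates. Finally, if the curve need only be matched or exceeded for monotone verifiers, the least expected number of replacements up to width $n$ is $\rho\log n$ to within an additive 2, where $\rho=0.2984\ldots$

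## 1 INTRODUCTION

An accuracy curve describes one budget at a time, but a user who asks for more compute sees one answer turn into another. Suppose a system has shown its first candidate and is now asked for a best-of-2 answer. The usual rule draws a second candidate and replaces the first with probability $1/2$. Another rule draws two more, and replaces the first only if it is the worst of the three, in which case it takes the best. Both rules return exactly a best-of-2 sample. The second changes its answer with probability $1/3$.

Anonymous (2027) analyzed the usual rule, nested best-of-N. They showed that if correctness at the highest scores tends to $\ell\in(0,1)$, the probability of losing a correct answer between widths $N$ and $M$ is asymptotic to $(1-N/M)\ell(1-\ell)$. They also showed that two *populations* with the same accuracy curve can differ in turnover. Their remedy is a gate, fitted and calibrated on labeled data, that changes the output distribution. We keep the population fixed and vary the *selector*: among all selectors with the best-of-N curve for every verifier, which is the most stable, and what does it cost?

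The running maximum makes replacements that cancel in distribution. Some runs move up to a given score while other runs move away from it. Removing these cancellations makes replacements rarer, but each remaining one needs a longer search. The two effects balance exactly in expected cost.

Our results come in three parts. First, with known quantiles, one selector minimizes both mean cost and every pairwise replacement probability (Section 3). It also dominates the nested rule in corruption at each budget increase, input by input and without labels (Section 4). Second, we solve the problem for unknown score distributions under any cap on the number of candidates (Section 5). Third, we find the turnover that remains when the selector is allowed to be more accurate than best-of-N (Section 6).

## 2 SELECTORS AND THE CANDIDATE MODEL

We use the conditional model of Anonymous (2027) and fix an input. Candidates are i.i.d. Candidate $i$ has a score $S_i$ with continuous CDF $F$, a uniform quantile $U_i=F(S_i)$, and a correctness label $B_i$. Put
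$$q(u)=\mathbb P(B_i=1\mid U_i=u).$$
The verifier is *monotone* if $q$ is nondecreasing. The best of $N$ candidates has quantile density $f_N(u)=Nu^{N-1}$ and accuracy $A_N=\int_0^1 qf_N$.

**Selectors.** Fix a grid of widths $N_1<N_2<\cdots$. A selector reads scores in order and may use private randomness, but it never sees labels. At stage $j$ it stops after $T_j$ candidates in total, where $T_1\le T_2\le\cdots$ are almost surely finite. It then returns an index $I_j\le T_j$, the *incumbent*. Write $X_j=U_{I_j}$.

The selector is *exact* if every $X_j$ has density $f_{N_j}$. Its answer at stage $j$ then has the best-of-$N_j$ distribution. Taking $q$ to be an indicator shows that exactness is equivalent to having accuracy $A_{N_j}$ for every $q$ and $j$. A *quantile selector* may use $F$. A *distribution-free* exact selector is a single rule that is exact for every continuous $F$.

**Flows.** For $N=N_i<M=N_j$, put $K=M-N$. The switching probability and the corruption are
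$$\sigma_{N,M}=\mathbb P(I_i\ne I_j),\qquad h_{N,M}=\mathbb P(B_{I_i}=1,B_{I_j}=0)=\mathbb E\big[q(X_i)(1-q(X_j));\,I_i\ne I_j\big].\tag{1}$$
The last equality holds because labels are independent given the scores. For an exact selector, repair is $g_{N,M}=h_{N,M}+A_M-A_N$. Minimizing corruption therefore also minimizes the correctness turnover $g+h$.

A superscript "nest" denotes the nested rule, which returns the best of the first $N_j$ candidates. It has $\sigma^{\rm nest}_{N,M}=K/M$.

## 3 MINIMAL SWITCHING AT NO EXTRA MEAN COST

The ratio $f_M/f_N=(M/N)u^K$ crosses one at $u_*=(N/M)^{1/K}$. The total variation distance between the two densities is therefore
$$d_{N,M}=u_*^N-u_*^M=\theta_{N,M}\,\frac KM,\qquad \theta_{N,M}=\Big(\frac NM\Big)^{N/K}\in(1/e,1).\tag{2}$$

**Proposition 1 (Two lower bounds).** *Every exact selector has $\sigma_{N,M}\ge d_{N,M}$ and $\mathbb ET_j\ge N_j$.*

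*Proof.* The first bound is the coupling inequality. Since $\{T_j\ge i\}$ is independent of $U_i$, every selector satisfies
$$\mathbb P(X_j>1-y)\le\sum_i\mathbb P(T_j\ge i,\ U_i>1-y)=y\,\mathbb ET_j,\qquad 0<y\le1.\tag{3}$$
For an exact selector the left side is $1-(1-y)^{N_j}$. Divide by $y$ and let $y\downarrow0$. □

Both bounds can be attained together. Following the layering idea of Wilson (2000), we attach a height to the incumbent and keep it while that height lies under the current density. Section 6 needs other target densities, so we state the construction in general.

> **Algorithm 1. Layered selection**
>
> Input: probability densities $p_1,p_2,\dots$ on $(0,1)$ and constants $K_j>0$ with $p_j-p_{j-1}\le K_j$, where $p_0=0$. At stage $j$:
>
> 1. If there is an incumbent, with quantile $u$ and height $\eta$, and $\eta\le p_j(u)$, keep it.
> 2. Otherwise draw a fresh candidate with quantile $v$. Give it the height $\eta=p_{j-1}(v)+K_j\xi$, with $\xi$ independent and uniform on $(0,1)$. Repeat until $\eta\le p_j(v)$, and make that candidate the incumbent.

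**Lemma 1 (Layered selection).** *Algorithm 1 has the following properties.*

*(a) $X_j$ has density $p_j$, and $\mathbb ET_j\le K_1+\dots+K_j$.*

*(b) For $i<j$, $\ \mathbb P(I_i=I_j,\ X_i\in du)=\min_{i\le k\le j}p_k(u)\,du$.*

*(c) Given $I_{j-1}\ne I_j$, the quantiles $X_{j-1}$ and $X_j$ are independent, with densities proportional to $(p_{j-1}-p_j)_+$ and $(p_j-p_{j-1})_+$.*

*Proof.* The region $G_j=\{(u,\eta):0<\eta\le p_j(u)\}$ has area one for $j\ge1$, and $G_0$ is empty. Let $\delta_j$ be the area of $G_j\setminus G_{j-1}$. A trial in step 2 is uniform on the strip $\{p_{j-1}(v)<\eta\le p_{j-1}(v)+K_j\}$, which has area $K_j$ and contains $G_j\setminus G_{j-1}$. If $\delta_j>0$, the search therefore takes $K_j/\delta_j$ trials on average. It returns a uniform point of $G_j\setminus G_{j-1}$, independently of the past.

The state after stage 1 is thus uniform on $G_1$. Suppose that the state after stage $j-1$ is uniform on $G_{j-1}$. It is kept on $G_{j-1}\cap G_j$ and discarded on $G_{j-1}\setminus G_j$, which also has area $\delta_j$. Hence the new state is uniform on $G_j$. The mean cost of the stage is $\delta_j\cdot K_j/\delta_j=K_j$, or zero if $\delta_j=0$. This proves (a) and (c).

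A discarded candidate never returns. So $I_i=I_j$ exactly when the state at stage $i$ lies in $G_i\cap\dots\cap G_j$, which gives (b). □

**Theorem 1 (Simultaneous optimality).** *Run Algorithm 1 with $p_j=f_{N_j}$ and $K_j=N_j-N_{j-1}$, where $N_0=0$. This quantile selector is exact, and*
$$\mathbb ET_j=N_j\ \text{ for every }j,\qquad \sigma_{N,M}=d_{N,M}\ \text{ for every pair of grid widths}.\tag{4}$$

*Proof.* The input condition holds because $f_M(u)-f_N(u)\le(M-N)u^{N-1}\le K$. Lemma 1(a) and Proposition 1 give exactness and the cost. For fixed $u$, the map $n\mapsto nu^{n-1}$ is log-concave, so its minimum over $[N,M]$ is at an endpoint. Lemma 1(b) then gives $1-\sigma_{N,M}=\int\min(f_N,f_M)=1-d_{N,M}$. □

The selector stores one candidate and needs no knowledge of future widths. Its cost is random. A stage without a switch is free, and a switch takes a geometric number of candidates with mean $M/\theta_{N,M}<eM$.

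## 4 LESS CORRUPTION FOR EVERY VERIFIER

Fewer switches need not mean less corruption. The switches of Algorithm 1 join different pairs of scores from those of the nested rule, and $q$ could make those pairs harmful. The next lemma rules this out. It covers both quantiles and finite ranks. For a measure $\alpha$, write $\alpha(q)=\int q\,d\alpha$.

**Lemma 2 (Shortcut inequality).** *Let $R\sim\mu$ and $V$ be independent real random variables, and put $J(r)=\mathbb P(V\le r)$. Suppose that $R'=\max(R,V)$ has law $\mu'=\lambda J\mu$ for a constant $\lambda>1$. Let $\alpha=(\mu-\mu')_+$ and $\beta=(\mu'-\mu)_+$ have common mass $d>0$. For measurable $q$ with values in $[0,1]$, define*
$$H=\mathbb E[q(R)(1-q(V));\,R<V],\qquad H^\circ=\frac{\alpha(q)\,\beta(1-q)}{d}.$$
*Then $H^\circ\le H$. If $q$ is nondecreasing, then $H^\circ\le dH/(1-1/\lambda)$.*

*Proof.* The set $L=\{r:\lambda J(r)\le1\}$ is a lower half-line. The measure $\alpha$ is the restriction of $\mu-\mu'$ to $L$, and $\beta$ is the restriction of $\mu'-\mu$ to $L^c$. Split $\{R<V\}$ into
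$$E_-=\{R<V,\ V\in L\},\qquad E_0=\{R\in L,\ V\notin L\},\qquad E_+=\{R<V,\ R\notin L\},$$
and write $H=H_-+H_0+H_+$ accordingly.

We have $\mathbb P(E_0)=\mu(L)-\mu'(L)=d$, and $R,V$ remain independent given $E_0$. Thus $H_0=dab$, where $a=\mathbb E[q(R)\mid R\in L]$ and $b=\mathbb E[1-q(V)\mid V\notin L]$. Since $y-z\le y(1-z)$ for $y,z\in[0,1]$,
$$\begin{aligned}\alpha(q)&=da+\mathbb E[q(R)-q(V);E_-]\le da+H_-,\\ \beta(1-q)&=db+\mathbb E[q(R)-q(V);E_+]\le db+H_+.\end{aligned}$$
Using first $\beta(1-q)\le d$ and then $a\le1$, we obtain
$$H^\circ\le a\,\beta(1-q)+H_-\le dab+H_++H_-=H.$$

For the second claim, note that $\mathbb P(R'\in dr,\ V\le R)=J(r)\mu(dr)=\mu'(dr)/\lambda$. Hence $\mathbb P(R<V)=1-1/\lambda$, and $V$ has law $\mu'$ given $R<V$. A nondecreasing $q$ is a mixture of indicators of upper half-lines $\mathcal U$, and $1-q$ is a mixture of indicators of lower half-lines $\mathcal D$. By bilinearity it suffices to show, whenever $\beta(\mathcal D)>0$, that
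$$\frac{\beta(\mathcal D)}d\le\mathbb P(V\in\mathcal D\mid R<V),\qquad \frac{\alpha(\mathcal U)}d\le\mathbb P(R\in\mathcal U\mid R<V,\ V\in\mathcal D).\tag{5}$$

Reweighting a distribution by a nondecreasing function makes it stochastically larger. The density of $\beta$ with respect to $\mu'$ is $(1-1/(\lambda J))_+$, which is nondecreasing. This gives the first inequality.

Since $\beta(\mathcal D)>0$, the set $\mathcal D$ contains a point outside $L$, so $c=\mathbb P(V\in\mathcal D)>1/\lambda$. The conditional law of $R$ in (5) is proportional to $(c-J)_+\mu$. Relative to this measure, $\alpha$ has density $(1-\lambda J)_+/(c-J)$, which is nonincreasing because $\lambda c>1$. This gives the second inequality. □

**Theorem 2 (Domination in corruption).** *The selector of Theorem 1 satisfies the following.*

*(a) For consecutive grid widths $N<M$,*
$$h_{N,M}\le h^{\rm nest}_{N,M}\ \text{ for every }q,\qquad h_{N,M}\le\theta_{N,M}\,h^{\rm nest}_{N,M}\ \text{ for every monotone }q.\tag{6}$$

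*(b) If $N$ and $2N$ are on the grid, consecutive or not, then $h_{N,2N}\le\frac12h^{\rm nest}_{N,2N}$ for every monotone $q$.*

*No exact selector has a factor smaller than $\theta_{N,M}$ for all monotone $q$.*

*Proof.* For (a), apply Lemma 2 with $\mu=f_N\,du$, $J(u)=u^K$ and $\lambda=M/N$. Then $H=h^{\rm nest}_{N,M}$, and Lemma 1(c) gives $H^\circ=h_{N,M}$.

For (b), change variables to $z=u^N$. By Lemma 1(b) and log-concavity, the old and new values $z,z'$ have subprobability densities $(1-2z)_+$ and $(2z'-1)_+$ on the event of a switch. So for $a,b\in[0,1]$,
$$\mathbb P(\text{switch},\ z>a,\ z'<b)\le\min\{(\tfrac12-a)_+,(b-\tfrac12)_+\}^2\le\tfrac14(b-a)_+^2 .$$
Nested switches have joint density one on $\{z<z'\}$, so the corresponding probability is $\frac12(b-a)_+^2$. Mixing over half-lines proves (b).

Finally, $q\equiv\ell\in(0,1)$ gives $h=\ell(1-\ell)\sigma$ for every selector. Optimality then follows from Proposition 1. □

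The factor $\theta_{N,M}$ requires monotonicity. For $q=\mathbf 1\{u\le u_*\}$, accuracy falls by $d_{N,M}$, and both selectors have corruption exactly $d_{N,M}$.

**The intrinsic turnover law.** Suppose $q(u)\to\ell$ as $u\uparrow1$, and let $\omega(t)=\sup_{u>t}|q(u)-\ell|$. We adapt the tail argument of Anonymous (2027). Consider any selector for which each of the two returned quantiles is at most $t$ with probability at most $t^N$. Splitting (1) according to whether both exceed $t$ gives
$$\big|h_{N,M}-\ell(1-\ell)\,\sigma_{N,M}\big|\le2\omega(t)\,\sigma_{N,M}+2t^N.\tag{7}$$
The same bound holds for repair.

**Corollary 1 (Least asymptotic corruption).** *Let $q(u)\to\ell\in(0,1)$, with $q$ not necessarily monotone. Along any sequence of grid pairs with $N\to\infty$, the least corruption among exact selectors is asymptotic to*
$$\Big(\frac NM\Big)^{N/(M-N)}\Big(1-\frac NM\Big)\,\ell(1-\ell).\tag{8}$$
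*The selector of Theorem 1 attains this rate. The same holds for repair.*

*Proof.* Every exact selector has $\sigma_{N,M}\ge d_{N,M}\ge1/(e(N+1))$. Divide (7) by $\sigma_{N,M}$, let $N\to\infty$, and then let $t\uparrow1$. This gives $h/\sigma\to\ell(1-\ell)$ uniformly over exact selectors. Now apply Proposition 1 and Theorem 1. □

## 5 UNKNOWN SCORE DISTRIBUTIONS

Theorem 1 uses both knowledge of $F$ and a random cost. At equal cost, neither can be given up.

**Proposition 2 (Rigidity).** *An exact selector returns the nested winner at stage $j$ almost surely if either (a) $T_j\le N_j$ almost surely, or (b) it is distribution-free and $\mathbb ET_j\le N_j$.*

The proof is in Appendix A. With an unknown $F$, stability must therefore be bought with extra candidates. Fix caps $m_1\le m_2\le\cdots$ with $m_j\ge N_j$. In a pool of $m$ candidates ranked by increasing score, the best of the first $N$ has rank distribution
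$$w^m_N(r)=\binom{r-1}{N-1}\Big/\binom mN .$$
These are the weights of the usual subset-averaged estimator (Nakano et al., 2021). We use them to select.

> **Algorithm 2. Rank selection**
>
> At stage 1, draw $m_1$ candidates and return a rank sampled from $w^{m_1}_{N_1}$. At stage $j>1$, with $N=N_{j-1}$, $M=N_j$ and $m=m_j$:
>
> 1. Extend the pool to $m$ candidates, and find the incumbent's rank $r$.
> 2. Keep the incumbent with probability $\min\{1,\,w^m_M(r)/w^m_N(r)\}$.
> 3. Otherwise return a rank sampled in proportion to $(w^m_M-w^m_N)_+$.

**Theorem 3 (Exact cost of stability under a cap).** *Algorithm 2 is distribution-free and exact. For consecutive grid widths $N<M$, with cap $m$ at width $M$, its switching probability is*
$$d^{(m)}_{N,M}=\max_{0\le r\le m}\left\{\frac{\binom rN}{\binom mN}-\frac{\binom rM}{\binom mM}\right\}.\tag{9}$$
*No distribution-free exact selector obeying the cap switches less often, for any $F$. Moreover,*
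$$h_{N,M}\le h^{\rm nest}_{N,M}\ \text{ for every }q,\qquad h_{N,M}\le\frac MK\,d^{(m)}_{N,M}\,h^{\rm nest}_{N,M}\ \text{ for every monotone }q,\tag{10}$$
*and the last factor is optimal among such selectors. It equals $M/m$ when $M\le m\le M+N$.*

Exactness for every $F$ forces the rank distributions $w_N^m$ and $w_M^m$, even on selectors that use numerical scores. This gives the lower bound. Lemma 2, applied conditionally on the sorted pool, gives (10). Appendix A contains the full proof.

The example in the introduction is the case $(N,M,m)=(1,2,3)$. Table 1 compares the regimes.

**Table 1: Optimal corruption relative to the nested rule.** Each entry is the limit, as $N\to\infty$, of the smallest factor that an exact selector can guarantee for all monotone verifiers.

| Score distribution | Budget at each width $n$ | $N\to N+1$ | $N\to2N$ |
|---|---|---|---|
| Known | cap $n$ | $1$ | $1$ |
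| Unknown | mean $n$ | $1$ | $1$ |
| Unknown | cap $\lceil3n/2\rceil$ | $2/3$ | $2/3$ |
| Unknown | cap $2n$ | $1/2$ | $5/8$ |
| Known | mean $n$ | $1/e$ | $1/2$ |

## 6 THE TURNOVER THAT CANNOT BE REMOVED

Exactness forbids a selector from being more accurate than best-of-N. Dropping this restriction lowers the constant $1/e$, but only moderately.

Take the full grid $N_j=j$. Call a selector *competitive* if, for every $N$, it has $\mathbb ET_N\le N$ and accuracy at least $A_N$ for all monotone $q$. The accuracy condition is equivalent to
$$\mathbb P(X_N\le t)\le t^N\qquad(0\le t\le1).\tag{11}$$
Let $W_n$ count the switches up to width $n$. The nested rule has $\mathbb EW_n=\log n+O(1)$, and the selector of Theorem 1 has $\mathbb EW_n=e^{-1}\log n+O(1)$.

Let $\kappa=1.7932\ldots$ be the positive root of $e^\kappa=1+\kappa+\kappa^2$, and put $\rho=\kappa e^{-\kappa}=0.2984\ldots$ Then
$$\log(\kappa/\rho)=\kappa,\qquad 1-e^{-\kappa}-\rho=\rho\kappa.\tag{12}$$

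**Theorem 4 (Turnover floor).** *For all $n$, every competitive selector has $\mathbb EW_n\ge\rho\log n-2$. One competitive quantile selector has $\mathbb EW_n\le\rho\log n+2$ for all $n$. If $q(u)\to\ell\in(0,1)$, the least cumulative corruption $\sum_{N<n}h_{N,N+1}$ among competitive selectors is asymptotic to $\rho\,\ell(1-\ell)\log n$.*

*Proof.* Write $Y_N=1-X_N$. For real $t\in[1,n]$ and $N=\lfloor t\rfloor$, the cost bound (3) gives $\mathbb P(tY_N<\rho)\le\rho$. The accuracy bound (11) gives
$$\mathbb P(tY_N\le\kappa)\ge1-e^{-\kappa N/t}\ge1-e^{-\kappa}-\kappa/t.$$
Subtracting, using (12), and integrating yields
$$\mathbb E\int_1^n\mathbf 1\{\rho\le tY_{\lfloor t\rfloor}\le\kappa\}\,\frac{dt}t\ \ge\ \kappa(\rho\log n-1).$$
A single candidate contributes at most $\log(\kappa/\rho)=\kappa$ to the integral, and there are at most $1+W_n$ incumbents. This proves the lower bound.

For the upper bound, put $\psi_N(y)=\min\{N,\,1+\rho/y\}$ on $(0,1]$. Since $\psi_N\ge1$, there is $y_N\le1$ with $\int_0^{y_N}\psi_N=1$, and $y_N$ is nonincreasing in $N$. Define
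$$p_N(1-y)=\psi_N(y)\,\mathbf 1\{y\le y_N\}.$$
Then $p_N-p_{N-1}\le1$, so Algorithm 1 applies with $K_N=1$ and has $\mathbb ET_N\le N$. Appendix A verifies that
$$\int_0^y\psi_N\ \ge\ 1-(1-y)^N\qquad(0<y\le1),\tag{13}$$
which gives (11). For $N\ge3$, the difference $p_N-p_{N-1}$ is positive only where $y<\rho/(N-2)$. Stage $N$ therefore switches with probability at most $\rho/(N-2)$, and $\mathbb EW_n\le1+\rho(1+\log n)$.

Finally, (11) allows us to sum (7), which gives
$$\Big|\sum_{N<n}h_{N,N+1}-\ell(1-\ell)\,\mathbb EW_n\Big|\le2\omega(t)\,\mathbb EW_n+\frac2{1-t}.$$
Divide by $\mathbb EW_n$, let $n\to\infty$, and then let $t\uparrow1$. □

With known quantiles, about 70% of the nested rule's long-run corruption can thus be removed at equal mean cost, with no loss of accuracy for any monotone verifier. The remaining 30% cannot.

## 7 RELATED WORK AND LIMITATIONS

The flows, their nested laws, and paired finite-pool estimators are due to Anonymous (2027). Yan et al. (2021) study the related problem of negative flips between models. Adaptive stopping rules trade reward against cost (Kalayci et al., 2025; Jacobson et al., 2026), and score pooling makes the best-of-N curve monotone (Misra et al., 2026). Those methods act on performance at a given budget, whereas we optimize the joint law across budgets.

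Maximal coupling of two distributions is classical (Lindvall, 1992), and it supplies the keep-or-resample step of Algorithm 2. Its standard rejection implementation uses one sample from each law on average, which here means $N+M$ candidates; Theorem 1 uses $M$. For arbitrary families, Angel and Spinka (2019) obtain disagreement at most $2d/(1+d)$ for all pairs. That is $2/5$ for a doubling, compared with our $1/4$.

Retaining a point under a moving density is the device behind the layered multishift coupler of Wilson (2000). In the coordinate $-\log(-\log u)$, best-of-N laws are translates of one unimodal density, so we do not claim the abstract coupling in Theorem 1 as new. Our contributions are its online realization at the least possible cost, the corruption comparison for every verifier, and the optima in Theorems 3 and 4. The cost bound in Proposition 1 is an instance of a known bound for rejection samplers (Goc and Flamich, 2024). Changing a sample lazily while preserving its law also appears in Kalai and Vempala (2005) and Cohen et al. (2013).

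The closest work to Section 5 is Lee (2027), who couples two unknown discrete laws using separate sample streams. There, completeness of multinomial counts determines the optimum under a cap. Our lower bound applies the same principle to the order statistics of a single stream. Lee's loss is mismatch, and the comparison (10) does not follow from it.

**Limitations.** Candidates are conditionally i.i.d., and selectors see only scores. Other information about correctness could beat our corruption lower bounds. The gains at equal cost require the score distribution of the individual input, and we have not analyzed estimated quantiles. The all-verifier inequality (6) is proved for consecutive grid widths; for other pairs we have Theorem 2(b) and Corollary 1. The optimum for an unknown distribution under a mean budget above $N$ remains open. We report no experiments.

## 8 CONCLUSION

The best-of-N curve forces only the fraction $(N/M)^{N/(M-N)}$ of the nested rule's answer changes. The rest can be removed at no extra mean cost when quantiles are known, and Theorem 3 gives the exact saving under a cap when they are not. Neither construction uses labels, and neither increases corruption at any budget increase for any verifier.

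## A REMAINING PROOFS

**Proof of Proposition 2.** Write $N=N_j$. In case (a), $X_j\le\max_{i\le N}U_i$. The two sides have the same distribution, so they are equal almost surely.

For (b), we show that a distribution-free exact selector has $T_j\ge N$ almost surely. Otherwise, for some continuous $F$ and some real $s$,
$$\varepsilon=\mathbb P_F\Big(T_j\le N-1,\ \max_{i\le N-1}S_i\le s\Big)>0 .$$
Let $G$ be uniform on $(s,s+1)$, and put $F_z=zF+(1-z)G$. Under $F_z$, the first $N-1$ scores all come from the component $F$ with probability $z^{N-1}$. The returned score is therefore at most $s$ with probability at least $\varepsilon z^{N-1}$. By exactness this probability is $F_z(s)^N\le z^N$, which is a contradiction for $0<z<\varepsilon$. Hence $\mathbb ET_j\le N$ forces $T_j=N$, and (a) applies. □

**Proof of Theorem 3.** *Exactness.* We show by induction that the incumbent's rank after stage $j$ has law $w^{m_j}_{N_j}$. This holds at stage 1.

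The incumbent's rank in the old pool depends only on the relative order of that pool and on private randomness. The set of ranks that the old pool occupies in the enlarged pool is independent of both. Enlargement therefore transforms the incumbent's rank by the same kernel as the nested winner's rank, and its law becomes $w^m_N$. Steps 2 and 3 turn this into
$$\min(w_N^m,w_M^m)+(w_M^m-w_N^m)_+=w_M^m.$$
The selected rank and the nested winner's rank have the same law, and each is independent of the sorted quantiles. So the selector is exact.

*Switching and corruption.* Let $R$ and $R'$ be the ranks, among $m$ candidates, of the nested winners at widths $N$ and $M$. For $s\ge r\ge N$,
$$\mathbb P(R'\le s\mid R=r)=J(s):=\binom{s-N}K\Big/\binom{m-N}K .$$
Thus $(R,R')$ has the law of $(R,\max(R,V))$ for an independent $V$ with CDF $J$, where $J=0$ below $M$. The best of $M$ candidates is among the first $N$ with probability $N/M$, independently of its rank. This says that $Jw_N^m=(N/M)w_M^m$, which is the hypothesis of Lemma 2 with $\lambda=M/N$.

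Algorithm 2 switches with probability equal to the total variation distance between $w^m_N$ and $w^m_M$. Their ratio is monotone, so this distance is the largest gap between their CDFs, which is (9).

Now condition on the sorted quantiles $U_{(1)}<\dots<U_{(m)}$, and apply Lemma 2 to the function $r\mapsto q(U_{(r)})$. The conditional corruption of the nested rule is $H$. That of Algorithm 2 is $H^\circ$, because step 3 ignores the old rank. Taking expectations proves (10).

We have $\lambda J(m-1)=M(m-M)/(N(m-N))$, which is at most one exactly when $m\le M+N$. In that range only the top rank gains mass. So $d^{(m)}_{N,M}=K/m$, and the factor in (10) is $M/m$.

*Lower bound.* Take a distribution-free exact selector that obeys the cap $m$ at width $M$, and fill in unread scores up to $m$. Fix $n\in\{N,M\}$. For distinct scores $\mathbf s=(s_1,\dots,s_m)$, let $\pi_r(\mathbf s)$ be the probability that the selector returns rank $r$ at width $n$ when the scores arrive in uniformly random order. This function is symmetric and does not depend on $F$. By exactness,
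$$\Psi_t(\mathbf s)=\sum_{r=1}^m\big(\pi_r(\mathbf s)-w^m_n(r)\big)\,\mathbf 1\{s_{(r)}\le t\}$$
has mean zero under $G^{\otimes m}$ for every continuous $G$.

Take $G=\sum_{i=1}^m z_iG_i$, with continuous $G_i$ and $z$ in the simplex. The mean is a homogeneous polynomial in $z$ that vanishes on the simplex, so it vanishes identically. Its coefficient of $z_1\cdots z_m$ is $m!\int\Psi_t\,dG_1\cdots dG_m$. Let each $G_i$ be $F$ conditioned on a set of positive probability. Then $\Psi_t$ integrates to zero over every measurable rectangle, so $\Psi_t=0$ almost surely under $F^{\otimes m}$.

Applying this for all rational $t$ gives $\pi_r=w_n^m(r)$ almost surely. The two returned ranks thus have laws $w_N^m$ and $w_M^m$, and they differ with probability at least $d^{(m)}_{N,M}$. Constant $q$ then shows that the factor in (10) is optimal. □

**Proof of (13).** We first show that
$$1-e^{-z}-a\le\rho\log(z/a)\qquad(0<a\le z).\tag{14}$$
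If $z\le\rho$, the left side is at most $z-a\le z\log(z/a)$, which suffices. If $z\ge\rho$, the expression $a+\rho\log(z/a)$ is smallest at $a=\rho$. We then need
$$\phi(z):=\rho+\rho\log(z/\rho)-1+e^{-z}\ge0 .$$
The derivative $\phi'(z)=(\rho-ze^{-z})/z$ is positive, then negative, then positive, with its last zero at $\kappa$. So the minimum on $[\rho,\infty)$ is at $\rho$ or at $\kappa$. We have $\phi(\rho)=\rho-1+e^{-\rho}>0$, and $\phi(\kappa)=0$ by (12). This proves (14).

Inequality (13) is an equality for $N=1$. For $N\ge2$, put $a=\rho/(N-1)$. If $y\le a$, then (13) is Bernoulli's inequality. If $y>a$, it reads
$$Q(a)\le(y-a)+\rho\log(y/a),\qquad\text{where } Q(v)=1-(1-y)^N-Nv.\tag{15}$$
From $(1-y)e^y\ge1-y^2$ we get $e^{-Ny}-(1-y)^N\le Ny^2e^{-Ny}\le y/e$. Hence
$$Q(v)\le1-e^{-Ny}-Nv+0.4y .$$
If $a\le0.6y$, then $0.4y\le y-a$, and (14) applied to $Na$ and $Ny$ proves (15).

Suppose instead that $a>0.6y$. Since $\max_{z\ge0}(1-e^{-z}-0.6z)=0.4+0.6\log0.6<0.1$, we have $Q(0.6y)\le0.1+0.4y$. The function $Q$ is affine and $Q(y)\le0$, so
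$$Q(a)\le\frac{y-a}{0.4y}\,(0.1+0.4y)=\frac14\Big(1-\frac ay\Big)+(y-a).$$
This implies (15), because $\rho>1/4$ and $1-a/y\le\log(y/a)$. □

## B EXACT VALUES

**The cap $2n$ in Table 1.** For $m=2M$, both $M=N+1$ and $M=2N$ give $\lambda J(m-2)<1<\lambda J(m-1)$. The maximum in (9) is therefore at $r=m-2$. The factor in (10) is $M/(2M-1)$ for adjacent widths and $(5N-1)/(8N-2)$ for a doubling.

**A linear verifier.** Take the example $q(u)=0.2+0.6u$ of Anonymous (2027) and expand from width 1 to width 2. All three rules below raise accuracy from $0.5$ to $0.6$.

| Rule | Candidates | Switching | Corruption |
|---|---|---|---|
| Nested | $2$ | $1/2$ | $3/40=0.075$ |
| Algorithm 2 | $3$ | $1/3$ | $59/1500\approx0.039$ |
| Algorithm 1 | $2$ on average | $1/4$ | $9/400=0.0225$ |

For this verifier, doubling corruption tends to $0.08$ under the nested rule and to $0.04$ under the selector of Theorem 1.
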